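# The worst-case speedup of the clustering-based CD method for $AX=B$ under the best column partition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The clustering-based coordinate descent (CD) method splits the $p$ columns of a full-column-rank matrix $A$ into $k$ fixed clusters. Each iteration solves exactly on one greedily chosen column per cluster. We ask what speedup over single-column CD can be guaranteed when k-means is replaced by the best partition for $A$. For unit columns, partitions independent of $B$, and rates expressed through $\sigma_{\min}(A)$, the answer is $\max\{1,k^2/p\}$, up to a polylogarithmic factor. Hence no clustering guarantees more than a polylogarithmic speedup for $k\le\sqrt p$, although $k$ random columns give speedup $k$ in expectation. The guarantee is attained by a partition in which half of the clusters are single columns. The matching limitation, proved for large $p$ and least-index tie-breaking, bounds the actual number of iterations for every partition of one matrix.

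**Keywords:** matrix equation; least-squares; column clustering; greedy coordinate descent; lower bound

**Mathematics Subject Classification:** 15A24, 65F10

## 1. Introduction

Let $A\in\mathbb R^{n\times p}$ have full column rank and let $B\in\mathbb R^{n\times q}$. We study the matrix equation

$$AX=B \tag{1.1}$$

through the least-squares (LS) problem

$$\min_X\|AX-B\|_F, \tag{1.2}$$

whose solution is $X^*=A^\dagger B$. The error of an iterate is measured by $E_t=\|A(X^*-X^{(t)})\|_F^2$.

For unit columns, one step of greedy CD multiplies $E_t$ by at most $1-\sigma_{\min}^2(A)/p$. Randomized CD does the same in expectation [1]. An exact solve on $k$ independent uniform columns is at least as good as $k$ successive steps on them, so random blocks give a $k$-fold speedup of this bound. Randomized block methods can also remove the large singular values from the rate [2, 3].

Clustering has been proposed as a deterministic route to such gains. Scherrer et al. [4] updated one greedy coordinate per cluster in parallel, and analyzed this through the largest spectral radius of a Gram submatrix with one index per cluster. Later, k-means was combined with block Kaczmarz [5] and with maximal residual CD [6]. Dai et al. [7] introduced the MCCD(k) method for (1.2), which solves exactly on the selected columns. They stated a rate that improves linearly in $k$ and left the choice of $k$ open. That rate does not hold in general; see Remark 1 and Section 5.

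This raises the question whether the obstacle is k-means or the use of a fixed partition. We therefore allow any partition. Let $\eta(p,k)$ be the supremum of the numbers $\eta\le p$ with the following property: every full-column-rank $A$ with $p$ unit columns has a partition into $k$ clusters for which the method satisfies

$$E_t\le \exp\!\Big(-\eta\,\frac{\sigma_{\min}^2(A)}{p}\,(t-1)\Big)E_0\qquad\text{for all } B \text{ and all } t\ge1. \tag{1.3}$$

As in [7], the partition depends on $A$ but not on $B$, and ties go to the least index. Our main result is that, for all sufficiently large $p$ and all $1\le k\le p$,

$$\max\Big\{1,\frac{k^2}{4p}\Big\}\ \le\ \eta(p,k)\ \le\ 64\,(\ln p)^{23}\max\Big\{1,\frac{k^2}{p}\Big\}. \tag{1.4}$$

At $k=\lceil\sqrt p\,\rceil$, even the best clustering can thus be slower than random blocks by a factor $\sqrt p$, up to logarithms. We have not optimized the exponent $23$.

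The left inequality combines two existing ideas: keeping the equations of a few landmark columns satisfied, as in Lok and Rebrova [3], and choosing columns by a barrier argument [8–10]. The right inequality is the main contribution. Known lower bounds for cyclic CD [11] and single-column greedy CD [12] use highly symmetric matrices, and [12] constructs a geometrically decaying cyclic orbit. We also use such an orbit, but must find one for an arbitrary partition chosen after the matrix. We know of no earlier iteration lower bound for this method that covers all partitions.

Section 2 recalls the method, and Section 3 constructs the partition. Section 4 proves (1.4). Section 5 compares the partition with k-means on an example, and Section 6 lists open questions.

## 2. Preliminary knowledge

We write $A_{(j)}$ for the $j$th column of $A$ and $\sigma_1\ge\dots\ge\sigma_p=\sigma_{\min}$ for its singular values. For an index set $S$, the matrices $A_S$ and $I_S$ consist of the corresponding columns of $A$ and $I$, and $\Pi_S$ is the orthogonal projector onto the range of $A_S$. The iteration of [7], with an arbitrary partition and without a stopping test, is as follows.

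**Algorithm 1:** The clustering-based CD method

Step 1: Input $A$, $B$ and a partition of $\{1,\dots,p\}$ into nonempty clusters $S_1,\dots,S_k$. Set $X^{(0)}=O$.

Step 2: For $t=0,1,\dots$, take from each cluster the least index $j$ maximizing the *score* $\|A_{(j)}^T(B-AX^{(t)})\|_2$. With $S$ the set of these indices, put
$$X^{(t+1)}=X^{(t)}+I_S(A_S^TA_S)^{-1}A_S^T(B-AX^{(t)}).$$

Let $R^{(t)}=A(X^*-X^{(t)})$. The normal equation gives

$$A^T(B-AX^{(t)})=A^TR^{(t)},\qquad R^{(t+1)}=(I-\Pi_S)R^{(t)},\qquad E_t-E_{t+1}=\|\Pi_SR^{(t)}\|_F^2. \tag{2.1}$$

Moreover, $\|A^TR^{(t)}\|_F^2\ge\sigma_{\min}^2E_t$. Since $S$ contains an index of largest score, every partition of a matrix with unit columns satisfies

$$E_{t+1}\le(1-\sigma_{\min}^2/p)E_t. \tag{2.2}$$

We use the following standard tail bounds [13, 14]. Let $Y$ be a sum of independent Bernoulli variables. If $\mathbb EY\le\mu$, then $\Pr(Y\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EY\ge\mu$, then $\Pr(Y\le\mu/2)\le e^{-\mu/8}$. For a uniform $r$-subset $Q$ of a $d$-set and a fixed subset $Z$, Hoeffding's inequality gives
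$$\Pr\Big(\Big|\frac{|Q\cap Z|}{r}-\frac{|Z|}{d}\Big|>x\Big)\le2e^{-2rx^2}.$$

## 3. The landmark partition for the LS problem (1.2)

A cluster consisting of one column is selected in every iteration. We spend half of the clusters on such columns, called landmarks, and choose them to absorb the large singular values of $A$.

**Algorithm 2:** The landmark partition

Step 1: Input $A$, an integer $1\le k\le p$ and $\tau\ge0$. Set $M=(A^TA)^{-1}+\tau I$, $\Phi=\operatorname{tr}M^{-1}$ and $L=\emptyset$.

Step 2: Repeat $\lfloor k/2\rfloor$ times: replace $M$ by $M-\Phi^{-1}I$, find an index $j$ maximizing $(M^{-2})_{jj}/(M^{-1})_{jj}$, add $j$ to $L$, and delete row and column $j$ from $M$.

Step 3: Make each element of $L$ a cluster. Divide the other indices as evenly as possible into $\lceil k/2\rceil$ clusters.

Two comments are in order.

- Every cluster has at most $p/\lceil k/2\rceil\le2p/k$ elements. The division in Step 3 is otherwise arbitrary.
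- The construction is deterministic and uses polynomially many arithmetic operations, but it forms $(A^TA)^{-1}$. Its purpose is to determine what a partition can achieve, not to compete with direct solvers.

## 4. Convergence analysis

### 4.1. The rate of the landmark partition

The first lemma is a barrier estimate in the manner of [8]. Bounds of this type are known from column selection [9] and restricted invertibility [10, Theorem 9]. We prove the form that we need.

**Lemma 4.1.** *Algorithm 2 is well defined, and*
$$\|(I-\Pi_L)A\|_2^{-2}\ \ge\ \frac{k}{2\Phi}-\tau,\qquad\text{where}\quad \Phi=\sum_{j=1}^p\frac{\sigma_j^2}{1+\tau\sigma_j^2}.$$

*Proof.* We show that Step 2 preserves $M\succ0$ and $\operatorname{tr}M^{-1}\le\Phi$. Before each repetition $M$ has order at least two, so $M'=M-\Phi^{-1}I\succ0$.

Let $x_l$ be the eigenvalues of $M'^{-1}$, and let $y_l=x_l/(1+x_l/\Phi)$ be those of $M^{-1}$. The shift increases the trace of the inverse by $\sum x_ly_l/\Phi$. Deleting index $j$ decreases it by $(M'^{-2})_{jj}/(M'^{-1})_{jj}$, and the largest of these ratios is at least $\sum x_l^2/\sum x_l$. Since $y_l/x_l$ decreases with $x_l$, Chebyshev's sum inequality with weights $x_l$ gives
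$$\sum x_l\sum x_ly_l\le\sum x_l^2\sum y_l\le\Phi\sum x_l^2 .$$
Hence the decrease is at least the increase.

At the end, $M=H+(\tau-\lfloor k/2\rfloor/\Phi)I$, where $H$ is the principal submatrix of $(A^TA)^{-1}$ on the complement $L^c$. As $M\succeq\Phi^{-1}I$, we get $\lambda_{\min}(H)\ge k/(2\Phi)-\tau$. Finally, the Schur complement formula gives $H^{-1}=A_{L^c}^T(I-\Pi_L)A_{L^c}$. □

**Theorem 4.1.** *Let $A$ have full column rank, and run Algorithm 1 with the partition from Algorithm 2. If $\tau=0$, then for every $B$ and $t\ge1$,*
$$E_{t+1}\le\Big(1-\frac{k^2}{4p}\,\frac{\sigma_{\min}^2}{\|A\|_F^2}\Big)E_t. \tag{4.1}$$
*If $\tau=k/(8\Sigma)$ with $\Sigma=\sum_{j>\lfloor k/8\rfloor}\sigma_j^2$, then (4.1) holds with $4\Sigma$ in place of $\|A\|_F^2$.*

*Proof.* Let $R=R^{(t)}$ and $\tilde A=(I-\Pi_L)A$. Every selected set contains $L$, and $t\ge1$, so $\Pi_L\Pi_SR=\Pi_LR=O$. Therefore $A_S^TR=\tilde A_S^T\Pi_SR$. The greedy rule and the bound on the cluster sizes give
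$$\|\tilde A\|_2^2\,\|\Pi_SR\|_F^2\ \ge\ \|A_S^TR\|_F^2\ \ge\ \frac{k}{2p}\|A^TR\|_F^2\ \ge\ \frac{k}{2p}\sigma_{\min}^2E_t .$$
For $\tau=0$, Lemma 4.1 yields $\|\tilde A\|_2^2\le2\|A\|_F^2/k$. For the other choice, $\Phi\le\lfloor k/8\rfloor/\tau+\Sigma\le2\Sigma$, so $\|\tilde A\|_2^2\le8\Sigma/k$. Now apply (2.1). □

**Remark 1.** Without the constant $4$, bound (4.1) is asserted for k-means in the proof of [7, Corollary 4.1]. It is derived from [7, (4.5)], which uses $\|A_{S_i}^TR\|_F\ge\sigma_{\min}(A_{S_i})\|R\|_F$. This inequality need not hold when the columns of $R$ lie outside the range of $A_{S_i}$. Theorem 4.1 recovers the asserted order by changing the partition.

### 4.2. A schedule for an arbitrary partition

The slow matrix will consist of triples of correlated columns. In each step, a few groups of triples make progress. In doing so they raise the scores of other columns just enough that the remaining clusters with work to do select columns that contribute nothing. This subsection finds a periodic schedule of such groups.

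We first record a standard random marking argument.

**Lemma 4.2.** *Let a graph have maximum degree at most $\Delta\ge1$. Given $J$ vertex sets, each of size at least $24\Delta\ln(3J)$, there is an independent set meeting all of them.*

*Proof.* Order the vertices and mark each independently with probability $1/(12\Delta)$. Call a vertex free if it has no earlier marked neighbor. The free marked vertices form an independent set.

Fix one of the given sets, of size $K$. Let $Y$ be the sum, over marked vertices, of their numbers of neighbors in this set. Then $Y/\Delta$ is a sum of independent $[0,1]$-valued variables with mean at most $K/(12\Delta)$. Thus $\mathbb Ee^{Y/\Delta}\le e^{(e-1)K/(12\Delta)}$, and $\Pr(Y\ge K/2)\le e^{-K/(3\Delta)}$.

If $Y<K/2$, at least $K/2$ vertices of the set are free. Whether a vertex is free is determined before its own mark is exposed. So the probability that there are at least $K/2$ free vertices in the set, none of them marked, is at most $e^{-K/(24\Delta)}$. The total failure probability is at most $2J/(3J)<1$. □

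Define
$$T=\frac{\min\{p,\ p^2/k^2\}}{(\ln p)^{23}}.$$
Until the end of the proof of Theorem 4.2, assume that $p$ is large and
$$(\ln p)^{23}\le k\le p/(\ln p)^{23}, \tag{4.2}$$
which is equivalent to $kT\ge p$. All asymptotic estimates are uniform in $k$. Put
$$N=\lfloor p/3\rfloor,\qquad m=\min\{N/k,\sqrt N\},\qquad r=\lceil2\cdot10^4\ln N\rceil,\qquad \ell=20r,$$
$$D=\lfloor m/r^{11}\rfloor,\qquad d=\lceil N/D\rceil,\qquad P=D^2 .$$
By (4.2), $m\ge(\ln p)^{23}/4$. Also $\min\{p,p^2/k^2\}\le10m^2$. Hence, for large $p$,
$$D\ge r^{11},\qquad T\le P\le N/r^{22},\qquad \sqrt N\le d\le2N/D,\qquad km\le N. \tag{4.3}$$

Split the first $3N$ column indices into $N$ *triples*, and call the elements of $\{1,\dots,d\}$ *hubs*. Each triple $e$ will receive two disjoint $r$-sets: its *strong* hubs $Q_0(e)$ and its *weak* hubs $Q_1(e)$. Their union is its *support*. A triple is *clean* if its support shares at most one hub with the support of each other triple.

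**Lemma 4.3.** *These sets can be chosen so that:*

(i) *every hub lies in at most $4rD$ supports;*

(ii) *at most $N/100$ triples are not clean;*

(iii) *for $c\in\{0,1\}$ and every set $Z$ of hubs, at most $|Z|$ triples satisfy $\big||Q_c(e)\cap Z|/r-|Z|/d\big|>1/100$.*

*Proof.* Choose the pairs of sets uniformly and independently. A hub lies in at most $2rD$ supports on average, so (i) fails with probability at most $de^{-2rD/3}=o(1)$.

Two supports share at least two hubs with probability at most $8r^4/d^2$. A triple therefore fails to be clean with probability at most $8r^4N/d^2\le8r^{-18}$. By Markov's inequality, (ii) fails with probability $o(1)$.

For fixed $c$ and $Z$, a triple has the deviation in (iii) with probability at most $N^{-3}$, and none does if $Z$ is empty. Thus (iii) fails with probability at most $2\sum_{z\ge1}d^zN^{z+1}N^{-3(z+1)}=o(1)$. □

Fix such sets, and let a partition be given. We use the following terms.

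- A cluster *meets* a triple if it contains one of its indices. A triple is *leading* if it contains the least index of some cluster.
- Two triples, possibly equal, are *adjacent* if their supports intersect. By (i), each triple is adjacent to at most $8r^2D$ triples.
- A *group with center $u$* consists of $\ell$ clean triples having $u$ as a weak hub, no two of which meet the same cluster. Its members share no hub other than $u$.
- Two groups *interfere* if some cluster meets a member of each, or some triple is adjacent to a member of each.

**Lemma 4.4.** *Suppose every cluster has at most $P$ elements. Then there are nonempty families $\mathcal F_t$ of groups, indexed by $t\in\mathbb Z/P\mathbb Z$, with the following properties. Call a triple* used *if it belongs to one of these groups.*

(a) *No triple occurs twice in the schedule, and distinct groups of $\mathcal F_t\cup\mathcal F_{t+1}$ do not interfere.*

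(b) *No used triple is adjacent to a leading triple. No strong hub of a used triple is the center of a scheduled group.*

(c) *For every $t$, each cluster that meets a used triple also meets an unused triple having the center of a group of $\mathcal F_t$ as a strong hub.*

*Proof.* **Step 1: eligible triples.** Let $h=\lfloor m/100\rfloor$. Call a cluster large if it meets at least $h$ triples, and then designate exactly $h$ of them as its *sentinels*. A triple is *eligible* if it is clean, is not a sentinel, meets only large clusters, and is not adjacent to a leading triple. At most $N/100+kh+8r^2Dk\le0.03N$ triples are ineligible.

For a family $\mathcal A$ of large clusters, let $W(\mathcal A)$ be the set of eligible triples that meet only clusters in $\mathcal A$. Put $g=\lfloor D/(100\ell)\rfloor$. A hub is *good* for $\mathcal A$ if it is the center of $g$ disjoint groups contained in $W(\mathcal A)$. Let $Z(\mathcal A)$ be the set of the other hubs. This set can only grow when $\mathcal A$ shrinks.

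**Step 2: if $|W(\mathcal A)|\ge0.9N$, then $|Z(\mathcal A)|\le d/4$.** Suppose that $Z=Z(\mathcal A)$ is larger. For each $u\in Z$, take a maximal family of disjoint groups in $W(\mathcal A)$ with center $u$. Discard all members of these families. At most $dg\ell\le N/50$ triples are discarded, leaving a set $W'$ with $|W'|\ge0.88N$.

For $u\in Z$, take a maximal set of triples in $W'$ with weak hub $u$, no two meeting the same cluster. It has fewer than $\ell$ members, since $W'$ contains no group with center $u$. Hence there is a family $C(u)$ of at most $3\ell$ clusters such that every triple in $W'$ with weak hub $u$ meets one of them. Set $Z_i=\{u\in Z:S_i\in C(u)\}$, so that $\sum_i|Z_i|\le3\ell d$.

By (iii), all but $d$ triples $e\in W'$ have at least $0.24r$ weak hubs in $Z$. Each such $e$ meets at most three clusters, and one of them, $S_i$, satisfies $|Q_1(e)\cap Z_i|\ge0.08r$. At most $60\ell$ indices have $|Z_i|>d/20$, and each accounts for at most $P$ triples. By (iii), every other index accounts for at most $|Z_i|$ triples. Thus
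$$0.88N\le d+60\ell P+3\ell d=o(N),$$
a contradiction.

**Step 3: pruning.** Start with all large clusters in $\mathcal A$. While some cluster in $\mathcal A$ has fewer than $h/6$ good hubs among the strong hubs of its sentinels, remove it.

Let $j=\lceil2d/h\rceil$, so that $2d\le jh\le3d$. Up to $j$ removals delete at most $jP\le6ND/h=o(N)$ triples from $W(\mathcal A)$. Step 2 therefore applies throughout these removals.

If $j$ removals occurred, all strong hubs of the sentinels of the removed clusters would lie in a set of size at most $d/4+jh/6\le3d/4$. There are at least $jh/3$ distinct such sentinels, so (iii) would give $jh/3\le d/4+jh/6$. This contradicts $jh\ge2d$. Hence the process stops with $\mathcal A$ nonempty. For every hub that is good for the final $\mathcal A$, fix $g$ disjoint groups in $W(\mathcal A)$ with that center.

**Step 4: choosing the centers.** Put each good hub into a set $U$ independently with probability $1/(2r\ell)$. Retain a fixed group if its center is in $U$ and no strong hub of its members is in $U$.

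The $g$ groups with a given center have disjoint sets of strong hubs, by cleanness. They therefore satisfy the second condition independently, each with probability at least $1/2$. Since $de^{-g/16}+ke^{-h/(96r\ell)}=o(1)$, we can choose $U$ so that:

- every hub in $U$ is the center of at least $g/4$ retained groups;
- the sentinels of each cluster in $\mathcal A$ have at least $h/(24r\ell)$ distinct strong hubs in $U$.

Say that a retained group *covers* a cluster if its center is a strong hub of one of that cluster's sentinels. Each cluster in $\mathcal A$ is covered by at least
$$\frac{gh}{96r\ell}=\Omega(Dm/r^3)=\Omega(r^8D^2)$$
retained groups.

**Step 5: assigning times.** Form a graph on the pairs $(G,t)$, where $G$ is a retained group and $t\in\mathbb Z/P\mathbb Z$. Join distinct pairs $(G,t)$ and $(G',t')$ if $G\cap G'\neq\emptyset$, or if $G$ and $G'$ interfere and $t-t'\in\{-1,0,1\}$. A triple lies in at most $r$ retained groups, so the maximum degree is at most
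$$\ell rP+3\big(3\ell Pr+\ell(8r^2D)^2r\big)=O(r^6D^2).$$

For each cluster in $\mathcal A$ and each $t$, consider the set of pairs $(G,t)$ such that $G$ covers the cluster. There are at most $kP$ such sets, and $\ln(3kP)=O(r)$. Lemma 4.2 gives an independent set meeting all of them. Let $\mathcal F_t$ consist of its groups with label $t$.

Independence gives (a). Eligibility and Step 4 give (b). Used triples meet only clusters in $\mathcal A$, and sentinels are unused, which gives (c). □

### 4.3. The lower bound

**Theorem 4.2.** *Let $p$ exceed an absolute constant, let $k$ satisfy (4.2), and let $0<\epsilon\le1/5$. There is a matrix $A$ with $p$ unit columns and $\epsilon/2\le\sigma_{\min}^2\le\epsilon$ that has the following property. For every partition into $k$ clusters of size at most $T$, there is a nonzero vector $B=\mathbf b$ in the range of $A$ for which Algorithm 1 satisfies*
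$$E_t\ \ge\ \tfrac13\exp\!\big(-5\sigma_{\min}^2\,t/T\big)\,E_0\qquad\text{for all }t\ge0. \tag{4.4}$$

*Proof.* **Step 1: the matrix.** Put $\beta=1/(2\sqrt r)$. For $\alpha\in[0,\beta/2]$, define
$$\nu=1+(\ell-1)\alpha^2,\qquad \phi=1-\epsilon/\nu,\qquad \lambda=\phi^{1/P}.$$
Choose $\alpha\in(0,\beta/2)$ such that
$$\ell\alpha\beta=\lambda^{3/2}\nu. \tag{4.5}$$
This is possible by continuity. At $\alpha=0$ the left side is smaller, while at $\alpha=\beta/2$ it equals $5/2$ and the right side is at most $9/4$. Note that $4/5\le\phi\le\lambda^{3/2}<1$.

Let $\mathbf v_e\in\mathbb R^d$ have entries $\beta$ on $Q_0(e)$, $\alpha$ on $Q_1(e)$, and zero elsewhere. Then $\omega=\|\mathbf v_e\|_2^2\le5/16$. The columns of triple $e$ are
$$\mathbf a_{e,i}=\mathbf v_e+\mathbf f_{e,i},\qquad i=0,1,2.$$
Here the $\mathbf f_{e,i}$ lie in a three-dimensional space belonging to $e$, orthogonal to $\mathbb R^d$ and to the spaces of the other triples. They are chosen so that the three columns have Gram matrix
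$$\begin{pmatrix}1&1-\epsilon&1-\epsilon\\1-\epsilon&1&1-\epsilon-\phi\epsilon\\1-\epsilon&1-\epsilon-\phi\epsilon&1\end{pmatrix}. \tag{4.6}$$
The remaining $p-3N$ columns are unit vectors orthogonal to all other columns.

To justify this choice, observe that the required Gram matrix of the $\mathbf f_{e,i}$ has quadratic form
$$(1-\omega-\epsilon)(x_0+x_1+x_2)^2+\epsilon\,(x_0^2+x_1^2+x_2^2-2\phi x_1x_2).$$
This expression is affine in $\phi$, and $1-\omega-\epsilon\ge\epsilon$. At $\phi=0$ it is at least $\epsilon\|\mathbf x\|_2^2$. At $\phi=1$ it is at least
$$\epsilon\big[(x_0+x_1+x_2)^2+x_0^2+(x_1-x_2)^2\big]\ge\tfrac{\epsilon}{2}\|\mathbf x\|_2^2 .$$
Thus the vectors exist and $\sigma_{\min}^2\ge\epsilon/2$. Since $\|\mathbf a_{e,0}-\mathbf a_{e,1}\|_2^2=2\epsilon$, we also have $\sigma_{\min}^2\le\epsilon$. The matrix does not depend on the partition.

**Step 2: the orbit.** Given the partition, apply Lemma 4.4, using $T\le P$. Let $F_t$ be the set of triples in the groups of $\mathcal F_t$, extended periodically to all integers $t$. Put $\iota(t)=1$ if $\lfloor t/P\rfloor$ is even and $\iota(t)=2$ otherwise. Define
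$$\mathbf y_t=\sum_{s\ge t}\lambda^s\sum_{e\in F_s}\big(\mathbf a_{e,0}-\mathbf a_{e,\iota(s)}\big)-\lambda^{t-1}\sum_{e\in F_{t-1}}\mathbf a_{e,\iota(t-1)}. \tag{4.7}$$
These vectors lie in the range of $A$, and they satisfy $\mathbf y_{t+2P}=\phi^2\mathbf y_t$ and
$$\mathbf y_t-\mathbf y_{t+1}=\lambda^t\sum_{e\in F_t}\mathbf a_{e,0}-\lambda^{t-1}\sum_{e\in F_{t-1}}\mathbf a_{e,\iota(t-1)}. \tag{4.8}$$
Call the columns in (4.8) *designated* at time $t$. By (a) and the definition of a group, they lie in distinct clusters. We shall show that Algorithm 1 maps the residual $\mathbf y_t$ to $\mathbf y_{t+1}$.

**Step 3: the inner products.** For $e\notin F_t$, let $\xi_t(e)=\sum_{e'\in F_t}\mathbf v_e^T\mathbf v_{e'}\ge0$. By (a), $e$ is adjacent to members of at most one group of $\mathcal F_t$. If there is no such group, then $\xi_t(e)=0$. Otherwise let $u$ be its center. Cleanness of the members gives three cases:

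- If $u\in Q_0(e)$, then $\xi_t(e)=\ell\alpha\beta=\lambda^{3/2}\nu$.
- If $u\in Q_1(e)$, then $\xi_t(e)=\ell\alpha^2\le\nu/2$.
- Otherwise, each hub of $e$ belongs to at most one member, so $\xi_t(e)\le r\beta(\alpha+\beta)\le3/8\le\nu/2$.

By (b), the first case never occurs for a used triple.

Each difference $\mathbf a_{e,0}-\mathbf a_{e,i}$ is orthogonal to all columns outside $e$. For a used triple $e$, let $s$ be the first time $s\ge t$ with $e\in F_s$. Its contribution to the double sum in (4.7) is
$$\frac{\lambda^s}{1-\phi^2}\Big[(\mathbf a_{e,0}-\mathbf a_{e,\iota(s)})+\phi\,(\mathbf a_{e,0}-\mathbf a_{e,3-\iota(s)})\Big].$$
List its columns in the order $\mathbf a_{e,0},\ \mathbf a_{e,\iota(s)},\ \mathbf a_{e,3-\iota(s)}$. By (4.6) and $\epsilon/(1-\phi)=\nu$, their inner products with this contribution are $\lambda^s(\nu,-\epsilon,0)$.

If $e\in F_{t-1}$, then $\lambda^s=\lambda^{t-1}\phi$ and $3-\iota(s)=\iota(t-1)$. The other members of its group contribute $(\ell-1)\alpha^2=\nu-1$ to each inner product with the last sum in (4.7). The last term of (4.7) therefore adds
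$$-\lambda^{t-1}(\nu-\epsilon,\ \nu-\epsilon-\phi\epsilon,\ \nu).$$
If $e\in F_t$, then $\xi_{t-1}(e)=0$ by (a). Using $\phi\nu=\nu-\epsilon$, we obtain the following table.

| Triple $e$ | Inner products of its columns with $\mathbf y_t$ |
|---|---|
| $e\in F_t$ | $\lambda^t(\nu,\,-\epsilon,\,0)$ |
| $e\in F_{t-1}$ | $\lambda^{t-1}\nu\,(0,\,-\phi,\,-1)$ |
| any other used triple ($s\ge t+1$) | $\lambda^s(\nu,-\epsilon,0)-\lambda^{t-1}\xi_{t-1}(e)\,(1,1,1)$ |
| unused | $-\lambda^{t-1}\xi_{t-1}(e)\,(1,1,1)$ |

Columns outside the triples are orthogonal to every $\mathbf y_t$.

**Step 4: the greedy choices.** Put $\Lambda=\lambda^{t+1/2}\nu$. Designated columns have score $\lambda^t\nu$ or $\lambda^{t-1}\nu$, both greater than $\Lambda$. Every other column of a used triple has score less than $\Lambda$, because
$$\phi<\lambda^{3/2},\qquad \lambda^{t+1}\nu<\Lambda,\qquad \epsilon+\nu/2\le0.7\nu<\lambda^{3/2}\nu .$$
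Columns of unused triples have score at most $\Lambda$. Consequently, all designated columns are selected.

Consider a cluster with no designated column. If it meets a used triple, then (c) at time $t-1$ supplies a column of score exactly $\Lambda$. Its selected column therefore belongs to an unused triple $e$ with $\xi_{t-1}(e)>0$. If it meets no used triple, then either the same conclusion holds, or all its scores vanish and its least index is selected.

When $\xi_{t-1}(e)>0$, property (a) gives $\xi_t(e)=0$. When a least index is selected, it lies outside the triples or in a leading triple $e$, and (b) again gives $\xi_t(e)=0$. Thus every selected column that is not designated is orthogonal to $\mathbf y_{t+1}$.

The designated columns are orthogonal to $\mathbf y_{t+1}$ as well. For $e\in F_t$, this is the first entry of the second row of the table at time $t+1$. For $e\in F_{t-1}$, it is the last entry of the third row at time $t+1$, because $\xi_t(e)=0$.

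The selected set $S$ therefore satisfies $A_S^T\mathbf y_{t+1}=\mathbf 0$. By (4.8), $\mathbf y_t-\mathbf y_{t+1}$ lies in the range of $A_S$. Hence $\mathbf y_{t+1}=(I-\Pi_S)\mathbf y_t$.

**Step 5: the rate.** Take $\mathbf b=\mathbf y_0$, which is nonzero by the table. Then $R^{(t)}=\mathbf y_t$ for all $t\ge0$, and $E_{t+2P}=\phi^4E_t$. Since $E_t$ is nonincreasing and $\phi\ge1-\epsilon\ge e^{-5\epsilon/4}$,
$$E_t\ge\phi^{4+2t/P}E_0\ge e^{-5\epsilon}e^{-5\epsilon t/(2P)}E_0 .$$
Now $\epsilon\le1/5$, $\epsilon\le2\sigma_{\min}^2$ and $P\ge T$ give (4.4). □

A cluster with more than $T$ columns is slow for a simpler reason. This removes both restrictions when $\sigma_{\min}$ is a constant.

**Corollary 4.1.** *For all sufficiently large $p$ and every $1\le k\le p$, there is a matrix with $p$ unit columns and $\sigma_{\min}^2\ge1/10$ that has the following property. For every partition into $k$ clusters, some nonzero $\mathbf b$ in its range gives $E_t\ge E_0/20$ for all $t\le T/2$.*

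*Proof.* If (4.2) holds, take the matrix of Theorem 4.2 with $\epsilon=1/5$. For partitions whose clusters have size at most $T$, bound (4.4) gives $E_t\ge\frac13e^{-1/2}E_0\geq E_0/20$. If (4.2) fails, take $A=I$; then every partition has a cluster of size at least $p/k>T$.

It remains to treat a partition with a cluster of size $K>T$. Let $\mathbf x^*$ have entries $\pm1$ on that cluster and zero elsewhere. The average of $\|A\mathbf x^*\|_2^2$ over all signs is $K$, so we can choose them with $E_0\le K$. Put $\mathbf b=A\mathbf x^*$. After $t\le T/2$ iterations, at least $K/2$ of these coordinates have not been updated. Thus $E_t\ge\sigma_{\min}^2K/2\ge E_0/20$. □

**Corollary 4.2.** *The inequalities (1.4) hold for all sufficiently large $p$ and every $1\le k\le p$.*

*Proof.* The left inequality follows from (2.2) and (4.1), since $\|A\|_F^2=p$. The right one says that $\eta(p,k)\le64p/T$, which is trivial for $T\le64$. Otherwise, compare (1.3) with Corollary 4.1 at $t=\lfloor T/2\rfloor$. This gives $\eta(t-1)/(10p)\le\ln20<3$, and $t-1\ge15T/32$. □

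## 5. An explicit example

The following exact calculation shows that the landmark partition can outperform an optimal k-means partition by a factor of order $p$.

**Example 1.** *Let $p=2k$ and $0<\epsilon\le1/5$. Take unit vectors $\mathbf c_1,\dots,\mathbf c_k$ with pairwise inner products $1/2$, and orthonormal vectors $\mathbf e_{ij}$ orthogonal to them. Let $A$ have columns*
$$\mathbf a_{ij}=\sqrt{1-\epsilon}\,\mathbf c_i+\sqrt\epsilon\,\mathbf e_{ij},\qquad 1\le i\le k,\quad j=1,2.$$

Here $\sigma_{\min}^2=\epsilon$. The two columns with the same $i$ have squared distance $2\epsilon$, and all other pairs have squared distance $1+\epsilon$. A cluster of size $c$ has k-means cost at least $(c-1)\epsilon$, with equality only for a singleton or one of the close pairs. The $k$ close pairs therefore form the unique optimal k-means partition.

Put
$$\mathbf z_j=\sum_i\mathbf a_{ij},\qquad \rho=\frac{(1-\epsilon)(k+1)}{(1-\epsilon)(k+1)+2\epsilon},\qquad \mathbf b=\mathbf z_1-\rho\,\mathbf z_2 .$$
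The vector $\mathbf b$ is orthogonal to every $\mathbf a_{i2}$ and has positive inner product with every $\mathbf a_{i1}$. The first iteration selects the $\mathbf a_{i1}$ and leaves the residual $-\rho(\mathbf z_2-\rho\,\mathbf z_1)$. By symmetry, for every $t$,
$$E_{t+1}=\rho^2E_t\ge(1-10\epsilon/p)E_t .$$

For this matrix, [7, Theorem 4.1] asserts the factor $1-\epsilon/2$, and the bound discussed in Remark 1 would be $1-\epsilon/4$. Both fail when $p>40$. With the landmark partition, (4.1) guarantees the factor $1-\epsilon/16$ for every $B$ and $t\ge1$.

## 6. Conclusions

For unit columns and a fixed partition independent of $B$, we have determined the best worst-case speedup of the clustering-based CD method, in the sense of (1.3), up to a polylogarithmic factor. It is $\max\{1,k^2/p\}$. The landmark partition attains this order and also admits a bound in terms of the tail of the singular values.

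Three questions remain open. The first is the true logarithmic factor in (1.4). The second is whether (4.4) extends to partitions with clusters larger than $T$, for which we have proved only the finite-time bound of Corollary 4.1. The third is what can be gained from partitions that depend on $B$ or change during the iteration.
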